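# Matching and Beating the Oracle Weight When Combining Experimental and Historical Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2024) combine an experimental and a historical estimator of a treatment effect, and bound the excess mean squared error (MSE) over the best fixed weight. Their guarantee refers to an oracle that uses half of the data. It yields the oracle property once the reward shift exceeds a growing number of standard errors.

We construct an estimator whose MSE is *strictly smaller than that of the full-data oracle*, in finite samples, for every shift between a constant number of standard errors and a level of constant order. For larger shifts its excess MSE is $O(n^{-2})$, in place of $O(n^{-3/2})$. Its worst-case excess MSE comes arbitrarily close to the exact minimax constant. The estimator needs neither sample splitting nor known variances, and only four moments are assumed. Lower bounds show that each of the three guarantees is sharp. The construction gives the historical estimator a small negative weight when the two datasets disagree. We prove that this is necessary: no convex weighting rule recovers a fixed fraction of the oracle's gain at all large shifts.

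## 1 Introduction

**Motivation.** A/B tests are often short, while records collected under the control policy are plentiful. These records reduce variance, but they add bias if the mean reward has shifted. Li et al. (2024) therefore mix the experimental-data-only (EDO) estimator with a historical-data-based one. Their benchmark is an oracle that knows the MSE-minimizing weight.

Let $\theta$ be the shift measured in standard errors, and let $G$ be the reduction in MSE that the oracle achieves at zero shift. At shift $\theta$, the oracle improves on EDO by $G/(1+\theta^2)$. We ask how much of this gain a feasible estimator can obtain.

**Challenge.** The usual oracle property says that the ratio of the MSE to the oracle MSE tends to one. When $|\theta|\to\infty$, EDO itself has this property, so it does not show that any gain was obtained. Moreover, Theorems 1 and 2 of Li et al. (2024) concern sample-split estimators and a half-sample oracle, whose MSE at large shifts is about twice that of full-sample EDO. Without splitting, the estimated weight is correlated with the estimators it multiplies. This correlation reverses the sign of the gain: for $1\ll|\theta|\ll\sqrt n$, the plug-in weight *loses* about $3G/\theta^2$ to EDO.

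**Contributions.**

**Methodologically,** we use this correlation to our advantage. The proposed estimator can borrow from the historical data when the datasets agree, and it moves slightly away from them when they clearly disagree.

**Theoretically,** we prove a finite-sample MSE expansion whose error decays with the shift (Theorem 1). From it we derive the three guarantees in Table 1 for a single estimator (Theorem 2). We then prove matching lower bounds, and show that convex weights cannot achieve the second guarantee (Theorem 3).

**Table 1.** Bounds on the excess MSE. Here $n$ is the smaller sample size, $G\asymp1/n$, kurtoses are bounded, and $\omega^*$ is the constant in (4).

| Shift | Li et al. (2024), half-sample oracle | This paper, full-sample oracle | What is sharp |
|---|---|---|---|
| Any | No sharp constant | $(\omega^*+\varepsilon)G+O(n^{-3/2})$ | The constant $\omega^*$ |
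| $L\le\lvert\theta\rvert\le c\sqrt n$ | Oracle property if $\lvert\theta\rvert\gg(\log n)^{1/6}$ | $-\dfrac{(1-\varepsilon)G}{\theta^2\log^2\lvert\theta\rvert}<0$ | The rate and the constant $1$ |
| $\lvert\theta\rvert\ge c\sqrt n$ | $O(n^{-3/2})$ | $O(n^{-2})$ | The rate |

## 2 Related Work

**Data integration in causal inference.** Three groups of results are closest to ours.

1. *Estimated weights.* Cheng & Cai (2021), Oberst et al. (2022) and Li et al. (2024) estimate the oracle weight. Oberst et al. bound the worst-case MSE of the plug-in rule and show that it approaches the unbiased estimator at large bias. Wu et al. (2025) extend the pessimistic method to weights that depend on covariates. Zhang et al. (2026) study sample-split weights for many past experiments.
2. *Minimax rates.* Chen et al. (2021) and Chakraborty & Maity (2026) study the cost of not knowing the bias at the level of rates.
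3. *Optimal adaptation.* Building on Bickel (1984), Armstrong et al. (2025) minimize the worst-case risk ratio to an oracle that knows a bound on the bias. They work in a Gaussian model with known covariance. Yao & Yin (2026) extend this criterion to classes of shift functions.

**Estimation of a normal mean.** Magnus (2002) studied regret against the best linear rule for one Gaussian observation, which defines our constant $\omega^*$. We use the risk identities of Stein (1981) and Brown (1971). The leading term $1/x$ of our correction is what the formula of James & Stein (1961) gives in dimension one. Links between second-order risk, Fisher information and Schrödinger operators go back to Bickel (1981) and Levit (1985). Our logarithmic term comes from the classical refinement of Hardy's inequality, or equivalently from non-oscillation theory (Hille, 1948).

*Remark 1.* These Gaussian tools are not new. To our knowledge, the new results are the finite-sample domination of the oracle weight, its sharp margin, its compatibility with a nearly minimax excess MSE, and its impossibility for convex weights. Our benchmark is the best scalar weight, as in Li et al. (2024). We do not claim to match the function-valued oracles of Wu et al. (2025) or Yao & Yin (2026).

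## 3 Estimators in Non-dynamic Setting

**Summary.** We write the oracle MSE in closed form and introduce a family of corrections to EDO. The proposed estimator is one member of this family.

**Data.** The experiment provides $n_e$ i.i.d. context-action-reward triplets $(S_e,A_e,R_e)$ with $A_e\in\{0,1\}$. An independent historical dataset provides $n_h$ i.i.d. pairs $(S_h,R_h)$ under the control. Put $n=\min(n_e,n_h)$.

**Objective.** We estimate $\tau=\mathbb E[r_e^*(1,S_e)-r_e^*(0,S_e)]$, where $r_e^*(a,s)=\mathbb E(R_e\mid A_e=a,S_e=s)$.

**Two base estimators.** As in Li et al. (2024), fix models $r_e,r_h$ for the two reward functions, $\nu^a$ for the importance ratio of action $a$, and $\mu$ for the density ratio of the contexts. Let

$$\psi^a=r_e(a,S_e)+\nu^a(A_e|S_e)\{R_e-r_e(A_e,S_e)\},$$
$$\psi_e=\psi^1-\psi^0,\qquad \varphi_e=r_h(S_e)-\psi^0,\qquad \varphi_h=\mu(S_h)\{R_h-r_h(S_h)\}.$$

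With $\mathbb P_e,\mathbb P_h$ denoting sample averages, their two estimators are

$$\hat\tau_e=\mathbb P_e\psi_e,\qquad \hat\tau_h=\hat\tau_e-\hat b,\qquad\text{where }\hat b=\mathbb P_e\varphi_e+\mathbb P_h\varphi_h .$$

Under doubly robust specification, $b=\mathbb E\hat b$ is the mean reward shift, up to sign.

**The oracle.** Define

$$V=\operatorname{Var}(\hat\tau_e),\quad C=\operatorname{Cov}(\hat\tau_e,\hat b),\quad D=\operatorname{Var}(\hat b),\quad \theta=\frac b{\sqrt D},\quad G=\frac{C^2}D\le V .$$

If $\hat\tau_e$ is unbiased, then $\hat\tau_w=w\hat\tau_e+(1-w)\hat\tau_h$ has MSE $V-2(1-w)C+(1-w)^2(D+b^2)$. The minimum over $w\in\mathbb R$ is

$$\mathrm{MSE}^*=V-\frac{G}{1+\theta^2}.\tag{1}$$

Restricting $w$ to $[0,1]$, or halving the data, can only increase this value. The *excess MSE* of an estimator $T$ is $\mathrm{Ex}(T)=\mathbb E(T-\tau)^2-\mathrm{MSE}^*$.

**The proposed estimator.** Let $\hat V,\hat C,\hat D$ be the usual unbiased estimators of $V,C,D$, formed from sample variances and covariances. They satisfy $\hat C^2\le\hat V\hat D$.

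**Definition 1 (Corrected estimator).** For $g:\mathbb R\to\mathbb R$, let

$$\hat\tau^g=\hat\tau_e+\frac{\hat C}{\sqrt{\hat D}}\;g\Big(\frac{\hat b}{\sqrt{\hat D}}\Big),$$

with the correction set to zero if $\hat D=0$.

For example, $g(x)=-x/(1+x^2)$ gives the non-pessimistic (plug-in) estimator of Li et al. (2024), computed on the full sample.

Fix once and for all a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.

**Definition 2 (Extrapolating estimator).** Let $x_0\ge3$, and let $g_0$ be smooth with support in $[-x_0,x_0]$. The extrapolating estimator is $\hat\tau_{\rm ext}=\hat\tau^{g_0+g_1}$, where $g_1=0$ on $[-x_0,x_0]$ and otherwise

$$g_1(x)=\frac{\chi(|x|/x_0)}{x}\Big\{1+\frac1{\log|x|}-q(|x|)\Big\},\qquad q(x)=\frac{\sqrt x}{\sqrt x+n^{1/4}}.\tag{2}$$

*Remark 2.* The function $g_0$ governs borrowing at small shifts. When $|\hat b|>2x_0\sqrt{\hat D}$ and $\hat C>0$, the implied weight on $\hat\tau_h$ is negative. The three terms in braces have separate roles. The first recovers the oracle's gain. The second adds the largest possible further gain. The third supplies a margin that absorbs the effects of skewness and of variance estimation, without estimating either effect.

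## 4 Extension to Sequential Decision Making

In the sequential setting of Li et al. (2024), each day contributes an independent trajectory. The EDO estimator is the double reinforcement learning estimator of Kallus & Uehara (2020). For fixed nuisance functions, $\hat\tau_e$ is again a sample mean, and $\hat b$ is again a sum of two independent sample means.

Our upper bounds use no other structure. Theorems 1 and 2 and Corollary 1 therefore hold as stated, with trajectories as observations. The horizon enters only through $V$, $G$, $\theta$ and the moment parameter $\kappa$ below.

## 5 Theoretical Properties

**Summary.**

- **Small shift:** some excess MSE is unavoidable, and its worst-case value can be brought arbitrarily close to the minimum.
- **Moderate shift:** the extrapolating estimator beats the oracle, by a margin that is asymptotically the largest possible up to a factor $1-\varepsilon$.
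- **Large shift:** the excess MSE has the optimal order $V/n$.

### 5.1 MSE of a Corrected Estimator

Let $m_4$ denote the fourth central moment, and set

$$\kappa=\max\Big\{1,\ \frac{n\,m_4(\psi_e)}{n_e^3V^2}+\frac n{D^2}\Big(\frac{m_4(\varphi_e)}{n_e^3}+\frac{m_4(\varphi_h)}{n_h^3}\Big)\Big\}.$$

**Assumption 1 (Unbiasedness).** $\mathbb E\hat\tau_e=\tau$.

**Assumption 2 (Moments).** $V,D>0$, $\kappa<\infty$ and $n\ge\max(\kappa,2)$.

*Remark 3.* Assumption 1 follows from doubly robust specification. If the nonconstant variables among $\psi_e,\varphi_e,\varphi_h$ have kurtosis at most $k$, then $\kappa\le2k$, whatever the ratio $n_h/n_e$. Rewards and importance ratios may be unbounded.

Let $\mathcal G(B)$ be the set of $g\in C^3(\mathbb R)$ with $|g^{(k)}(x)|\le B(1+|x|)^{-1-k}$ for $k=0,\dots,3$. With $Z\sim N(0,1)$, put

$$J_g=2g'+g^2,\qquad \mathcal R_g(\theta)=\mathbb EJ_g(\theta+Z)+\frac1{1+\theta^2}.$$

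**Theorem 1 (MSE expansion).** Under Assumptions 1 and 2, every $g\in\mathcal G(B)$ satisfies

$$\big|\mathrm{Ex}(\hat\tau^g)-G\,\mathcal R_g(\theta)\big|\le\frac{K_1V}{1+|\theta|}\sqrt{\frac\kappa n},\tag{3}$$

where $K_1$ depends only on $B$.

*Remark 4.* Under the assumptions of Li et al. (2024), the estimating functions are bounded by some $M=O(R_{\max}/\epsilon)$, where $R_{\max}$ bounds the rewards and $\epsilon$ is the coverage constant. Then $m_4\le4M^2\operatorname{Var}$ and $V\le M^2/n$, so

$$V\sqrt{\kappa/n}\le2M^2n^{-3/2}\sqrt{1+V/D}.$$

When $V/D$ is bounded, the error in (3) is thus at most of the order of their remainder divided by $1+|\theta|$. Their remainder needs no condition on $V/D$.

### 5.2 Properties of the Extrapolating Estimator

For a measurable $\delta:\mathbb R\to\mathbb R$, define the Gaussian regret and its minimax value:

$$\mathrm{reg}_\delta(\theta)=\mathbb E\{\delta(\theta+Z)-\theta\}^2-\frac{\theta^2}{1+\theta^2},\qquad \omega^*=\inf_\delta\sup_\theta\mathrm{reg}_\delta(\theta).\tag{4}$$

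Appendix A.1 shows that $\omega^*>0$. Numerical work of Magnus (2002) puts it at no more than about $0.385$; our proofs do not use this value.

A *profile* is a continuous function $\omega$ on $\mathbb R$ with a finite limit $\omega(\infty)\ge0$ as $|\theta|\to\infty$. It is *feasible* if for every $\eta>0$ some $\delta$ has $\mathrm{reg}_\delta\le\omega+\eta$ everywhere. The constant profile $\omega^*$ is feasible by definition.

**Theorem 2 (MSE of the extrapolating estimator).** Fix a feasible profile $\omega$, for example $\omega\equiv\omega^*$, and fix $\varepsilon\in(0,1)$. There exist $g_0$, $x_0$ and positive constants $L,K,c$, all depending only on $(\omega,\varepsilon)$, such that the following holds under Assumptions 1 and 2. Put $\lambda=(G/V)^2/\kappa$.

(i) For every $\theta$,
$$\mathrm{Ex}(\hat\tau_{\rm ext})\le\{\omega(\theta)+\varepsilon\}G+\frac{KV}{1+|\theta|}\sqrt{\frac\kappa n}.$$

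(ii) If $L\le|\theta|\le c\lambda\sqrt n$, then
$$\mathrm{Ex}(\hat\tau_{\rm ext})\le-\frac{(1-\varepsilon)\,G}{\theta^2\log^2|\theta|}<0 .$$

(iii) If $G>0$ and $|\theta|\ge c\lambda\sqrt n$, then
$$|\mathrm{Ex}(\hat\tau_{\rm ext})|\le\frac{KV}{\lambda^2n}.$$

Part (ii) has no remainder term, and the estimator does not use $\theta$, $\kappa$ or $\lambda$. In the original units, the range in (ii) is $L\sqrt D\le|b|\le c\lambda\sqrt{nD}$. When $D\asymp1/n$ and $\lambda\asymp1$, it runs from order $n^{-1/2}$ to order one.

The choice of profile determines the behavior at small shifts.

- The profile $\omega\equiv\omega^*$ gives Table 1.
- The profile $\omega(\theta)=1/(1+\theta^2)$ allows $g_0=0$. The estimator is then in closed form, and it loses at most $\varepsilon G$ plus the remainder in (i) to EDO.
- The regret of soft thresholding at a large threshold is a feasible profile with $\omega(0)$ arbitrarily small.
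- For a given correlation, the risk bound of the optimally adaptive rule of Armstrong et al. (2025) defines a feasible profile. That bound can therefore be kept, up to the error in (i), while gaining (ii) and (iii).

**Corollary 1 (Oracle property without logarithms).** Let Assumptions 1 and 2 hold.

(a) Along any sequence with $|\theta|\to\infty$, both $\hat\tau_{\rm ext}$ and the full-sample plug-in estimator satisfy $\mathrm{MSE}/\mathrm{MSE}^*\to1$.

(b) If $G>0$, then for all $|\theta|\ge L$,
$$\mathrm{MSE}(\hat\tau_{\rm ext})\le\Big(1+\frac{2K}{\lambda^2n}\Big)\mathrm{MSE}^*.$$

Part (a) dispenses with the factors $\sqrt{\log n}$ and $(\log n)^{1/6}$ in Corollaries 2 and 3 of Li et al. (2024). The two estimators in (a) differ at the next order. The plug-in rule has $J_g(x)=(3x^2-2)/(1+x^2)^2$, so $\mathcal R_g(\theta)\sim4/\theta^2$ by (6) below. This is four times the excess of EDO.

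### 5.3 Lower Bounds

Consider the following *binary model*. The context is constant, $n_e=n_h=n$, and $A_e$ is a fair coin. Rewards take values $\pm1$. For $h\in\mathbb R^3$, their means in the treated, control and historical groups are

$$\sqrt{2/n}\,h_1,\qquad\sqrt{2/n}\,h_2,\qquad h_3/\sqrt n.$$

We take $r_e=r_h=0$, the true $\nu^a$, and $\mu=1$. This model satisfies the assumptions of Li et al. (2024), and ours for large $n$.

Here $\theta\to v^\top h$, where $v=(0,-\sqrt2,1)^\top/\sqrt3$. For an arbitrary sequence of estimators $T_n$, define

$$\mathcal E(\theta)=\sup_{h:\,v^\top h=\theta}\ \limsup_{n\to\infty}\frac{\mathrm{Ex}(T_n)}G .$$

**Theorem 3 (Optimality).** In the binary model, every sequence $T_n$ satisfies the following.

(i) $\sup_\theta\mathcal E(\theta)\ge\omega^*$.

(ii) $\limsup_{\theta\to\infty}\theta^2(\log\theta)^2\,\mathcal E(\theta)\ge-1$.

(iii) If $T_n=\hat\tau_{\hat w}$ for a data-dependent weight with $\mathbb P_{h=0}(\hat w\le1)\to1$, then $\limsup_{\theta\to\infty}\theta^2\mathcal E(\theta)\ge1$.

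In addition, the following holds in a model with unbounded rewards.

(iv) For each $n\ge117$ there is a family of distributions satisfying Assumptions 1 and 2, with $\kappa\le117$, $G/V=1/(e-1)$ and $\theta^2=n/(e-1)$, over which every estimator has $\sup\mathrm{Ex}(T)/V\ge1/(n+2)$.

Parts (i), (ii) and (iv) match the three parts of Theorem 2. Part (i) also shows that no estimator matches the oracle at every shift. Part (ii) concerns bounds that hold at all large shifts, since an estimator can be tuned to do better at a single prespecified shift.

For part (iii), note that EDO has $\mathcal E(\theta)=1/(1+\theta^2)$. Hence no rule with a nonnegative weight on $\hat\tau_h$ secures a fixed fraction of the oracle's gain at all large shifts. This covers the full-sample plug-in, pessimistic, pretest and soft-thresholding rules.

## 6 An Example

This paper contains no simulations. The constants in Theorem 2 are not optimized, and for a general profile $g_0$ comes from a convex duality argument rather than a formula. The following calculation shows that the oracle can already be beaten at four standard errors.

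**Example 1.** Suppose $(\hat\tau_e,\hat b)$ is Gaussian and its known covariance is used in Definition 1. By Stein's identity, $\mathrm{Ex}(\hat\tau^g)=G\mathcal R_g(\theta)$ for Lipschitz $g$. Take $g(x)=x/\max(x^2,2)$. Then $J_g\le3/2$, and $J_g(x)=-x^{-2}$ for $x>\sqrt2$.

For $u>-1$,
$$(1+u)^2(1-2u+3u^2-4u^3)=1-5u^4-4u^5\le1.$$
Apply this with $u=Z/\theta$ on the event $\theta+Z>\sqrt2$, and use $J_g\le3/2$ on its complement. By the symmetry of $Z$, for $\theta\ge4$,

$$\theta^4\mathcal R_g(\theta)\le-3+\mathbb E\Big[\tfrac32\theta^4+\theta^2+2\theta Z+3Z^2+\tfrac{4Z^3}\theta;\ Z>\theta-\sqrt2\Big].$$

The expectation is less than $2.4$ at $\theta=4$. It decreases for $\theta\ge4$, because after the substitution $Z=\theta-\sqrt2+y$ each integrand decreases in $\theta$. As $\mathcal R_g$ is even, this rule beats the oracle for all $|\theta|\ge4$. It is not designed to do well near $\theta=0$.

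## Appendix A: Proofs of the Theorems in Section 5

### A.1 Notations and Auxiliary Lemmas

We write $\|\cdot\|_p$ for the $L^p$ norm and $\phi$ for the standard normal density. The letter $K$ denotes constants that depend only on $B$ and may change from line to line. We often use

$$\frac1{1+|\theta+w|}\le\frac{1+|w|}{1+|\theta|}.\tag{5}$$

For $g\in\mathcal G(B)$ we have $|J_g(x)|\le K(1+|x|)^{-2}$ and $|J_g''(x)|\le K(1+|x|)^{-4}$. Taylor's formula and (5) give

$$\Big|\mathcal R_g(\theta)-J_g(\theta)-\frac1{1+\theta^2}\Big|\le\frac K{(1+|\theta|)^4},\qquad|\mathcal R_g(\theta)|\le\frac K{(1+|\theta|)^2}.\tag{6}$$

By Stein's identity, $\mathcal R_g=\mathrm{reg}_\delta$ for $\delta(x)=x+g(x)$.

For a probability measure $\pi$ on $\mathbb R$, let $f=\pi*\phi$, $\ell=f'/f$ and

$$\Gamma(\pi)=\int\frac{d\pi(\theta)}{1+\theta^2}-\int\ell^2f .$$

If $\vartheta\sim\pi$ is independent of $Z$, then $\mathbb E(Z\mid\vartheta+Z)=-\ell(\vartheta+Z)$. The Bayes risk for estimating $\vartheta$ is therefore $1-\int\ell^2f$, which is Brown's identity. Hence

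$$\int\mathrm{reg}_\delta\,d\pi\ge\Gamma(\pi)\quad\text{for all }\delta,\pi.\tag{7}$$

Taking $\pi=N(0,1)$ gives $\omega^*\ge\mathbb E(1+Z^2)^{-1}-1/2$, which is positive by Jensen's inequality.

The next three lemmas are proved in Appendix B.

**Lemma 1.** Under Assumption 2, with $\gamma=\sqrt{\kappa/n}$, each of $\hat V/V-1$, $(\hat C-C)/\sqrt{VD}$ and $\hat D/D-1$ has $L^2$ norm at most $\sqrt6\,\gamma$. Moreover,
$$\mathbb P(\hat D<D/2)\le\exp\{-1/(48\gamma^2)\}.$$

**Lemma 2.** Let $\omega$ be a profile with $\int\omega\,d\pi\ge\Gamma(\pi)$ for every $\pi$. For each $\varepsilon>0$ there is $g_0\in C_c^\infty(\mathbb R)$ with $\mathcal R_{g_0}\le\omega+\varepsilon$ everywhere.

**Lemma 3.** In the binary model, suppose $\mathcal E\le\omega$ on a closed set $I$, where $\omega$ is bounded and continuous on $I$. Then every probability measure $\pi$ on $I$ satisfies $\int\omega\,d\pi\ge\Gamma(\pi)$. Under the hypothesis of Theorem 3(iii),

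$$\int\omega\,d\pi\ge\Gamma(\pi)+\int_0^\infty\max(\ell,0)^2f .$$

### A.2 Proof of Theorem 1

The correction in Definition 1 is unchanged when $(\varphi_e,\varphi_h)$ is multiplied by a positive constant, and it scales linearly with $\psi_e$. We may therefore assume $V=D=1$. Then $b=\theta$, $C=\rho\in[-1,1]$ and $G=\rho^2$. Put $\gamma=\sqrt{\kappa/n}\le1$.

Write
$$X=\hat\tau_e-\tau=\sum_i\xi_i,\qquad W=\hat b-\theta=\sum_i\eta_i,$$
where $i$ ranges over both datasets and $\xi_i=0$ for historical observations. The pairs $\zeta_i=(\xi_i,\eta_i)$ are independent and centered, and $\sum_i\mathbb E(\xi_i^4+\eta_i^4)\le\gamma^2$. In particular $\mathbb EX^4\le4$ and $\mathbb EW^4\le4$.

**Step 1: removing the estimated variances.** Let $F(x,d)=d^{-1/2}g(x/\sqrt d)$. Since $g\in\mathcal G(B)$,

$$|F(x,d)|\le\frac B{\sqrt d+|x|},\qquad|\partial_dF(x,d)|\le\frac B{d(\sqrt d+|x|)}.$$

Let $H=\hat\tau^g-\hat\tau_e$ and $H_0=\rho g(\hat b)=\rho F(\hat b,1)$. On $\{\hat D\ge1/2\}$ we have $H=\hat CF(\hat b,\hat D)$, so

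$$|H-H_0|\le K\,\frac{|\hat C-\rho|+|\hat D-1|}{1+|\hat b|}.$$

On $\{\hat D<1/2\}$, the inequality $\hat C^2\le\hat V\hat D$ gives $|H|\le B\hat V^{1/2}/(1+|\hat b|)$. Combining the two cases and using (5),

$$|H-H_0|\le KQ\,\frac{1+|W|}{1+|\theta|},\qquad Q=|\hat C-\rho|+|\hat D-1|+(1+\hat V^{1/2})\mathbb I(\hat D<1/2).$$

Lemma 1 gives $\|\hat V^{1/2}\|_4\le K$ and $\mathbb P(\hat D<1/2)^{1/4}\le K\gamma$, and hence $\|Q\|_2\le K\gamma$. Also, $|H|\le B\hat V^{1/2}$ and $|H_0|\le B$ always. By Hölder's inequality,

$$|\mathbb E(X+H)^2-\mathbb E(X+H_0)^2|\le\frac{K\|Q\|_2\,\|1+|W|\|_4\,\|2X+H+H_0\|_4}{1+|\theta|}\le\frac{K\gamma}{1+|\theta|}.$$

**Step 2: Gaussian replacement.** We have $\mathbb E(X+H_0)^2=1+\mathbb E\Psi(X,W)$, where

$$\Psi(x,w)=xp_1(w)+p_2(w),\qquad p_1=2\rho\,g(\theta+\cdot),\qquad p_2=\rho^2g^2(\theta+\cdot).$$

By (5), $p_1$, $p_2$ and their first three derivatives are bounded by $K(1+|w|)/(1+|\theta|)$.

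We use Lindeberg's method. Replace the $\zeta_i$ one at a time by independent centered Gaussian pairs with the same covariances. At a given step, let $(X',W')$ be the sum of the other pairs, and let $\zeta=(\xi,\eta)$ be either version of the current pair. Then

$$\Psi(X'+\xi,W'+\eta)=(X'p_1+p_2)(W'+\eta)+\xi\,p_1(W'+\eta).$$

Expand the first term to second order in $\eta$, and the second term to first order. The resulting polynomial has degree two in $\zeta$ and coefficients independent of $\zeta$. Its expectation is thus the same for both versions. The remainder is at most

$$\frac K{1+|\theta|}\big\{(1+|X'|)|\eta|^3+|\xi|\eta^2\big\}(1+|W'|+|\eta|).$$

The variables $X',W'$ have second moments at most one and are independent of $\zeta$. The expected remainder is therefore at most $K\,\mathbb E(|\zeta|^3+|\zeta|^4)/(1+|\theta|)$.

For both versions, $\sum_i\mathbb E|\zeta_i|^2=2$ and $\sum_i\mathbb E|\zeta_i|^4\le6\gamma^2$. By Cauchy–Schwarz, $\sum_i\mathbb E|\zeta_i|^3\le K\gamma$. The total replacement error is at most $K\gamma/(1+|\theta|)$.

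**Step 3: the Gaussian value.** For Gaussian $(X,W)$, Stein's identity gives $\mathbb E[Xg(\theta+W)]=\rho\,\mathbb Eg'(\theta+Z)$. Hence $\mathbb E\Psi=\rho^2\mathbb EJ_g(\theta+Z)$. Subtracting (1) proves (3). ∎

### A.3 Proof of Theorem 2

**Choice of $g_0$ and $x_0$.** Feasibility and (7) imply the hypothesis of Lemma 2. Choose $g_0\in C_c^\infty$ with $\mathcal R_{g_0}\le\omega+\varepsilon/2$.

For $x\ge3$, let $l(x)=1/\log x$. Both $l$ and $q$ take values in $(0,1)$, and

$$xl'=-l^2,\qquad2xq'=q(1-q).\tag{8}$$

Repeated application of $x\,d/dx$ to $l$ or $q$ therefore gives fixed polynomials in $l$ or $q$. It follows that

$$|g_1^{(k)}(x)|\le K_0|x|^{-1-k}\,\mathbb I(|x|\ge x_0),\qquad k=0,\dots,3,$$

where $K_0$ depends only on $\chi$, and not on $n$ or $x_0$.

Choose $x_0\ge3$ so that $[-x_0,x_0]$ contains the support of $g_0$ and $(2K_0+K_0^2)/x_0^2\le\varepsilon/2$. Then $g=g_0+g_1$ belongs to $\mathcal G(B)$ for a $B$ that depends only on $(\omega,\varepsilon)$.

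**Part (i).** Since $g_0g_1=0$, we have $J_g=J_{g_0}+J_{g_1}\le J_{g_0}+\varepsilon/2$. Thus $\mathcal R_g\le\omega+\varepsilon$, and Theorem 1 gives the claim.

**Part (ii).** For $x>2x_0$ we have $g(x)=(1+l-q)/x$. By (8),

$$x^2J_g(x)=-1+2x(l-q)'+(l-q)^2=-1-l^2-q(1-2q)-2lq .$$

The function $J_g$ is even on $|x|>2x_0$. Using (6) and $\theta^2/(1+\theta^2)\le1$, for $|\theta|>2x_0$ we obtain

$$\theta^2\mathcal R_g(\theta)\le-\frac1{\log^2|\theta|}-q(1-2q)+\frac K{\theta^2},\qquad q=q(|\theta|).$$

Choose $L>2x_0$ so that $K/\theta^2\le\varepsilon/\log^2|\theta|$ for $|\theta|\ge L$.

Put $s=(|\theta|/\sqrt n)^{1/2}$, so that $q=s/(1+s)$. If $s\le1/4$, then $4s/5\le q\le1/5$, and hence $q(1-2q)\ge s/3$. For such $s$ and $|\theta|\ge L$, Theorem 1 gives

$$\frac{\theta^2}G\,\mathrm{Ex}(\hat\tau_{\rm ext})\le-\frac{1-\varepsilon}{\log^2|\theta|}-\frac s3+\frac{K_1s^2}{\sqrt\lambda}.$$

Set $c=\min\{1/16,\,1/(9K_1^2)\}$. The hypothesis $|\theta|\le c\lambda\sqrt n$ means $s^2\le c\lambda$. As $\lambda\le1$, this implies both $s\le1/4$ and $K_1s/\sqrt\lambda\le1/3$. The last two terms therefore have a nonpositive sum.

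**Part (iii).** By (3), (6) and $\sqrt\kappa\le1/\lambda$,

$$|\mathrm{Ex}(\hat\tau_{\rm ext})|\le\frac{KG}{c^2\lambda^2n}+\frac{K_1V\sqrt\kappa}{c\lambda n}\le\Big(\frac K{c^2}+\frac{K_1}c\Big)\frac V{\lambda^2n}.\qquad∎$$

### A.4 Proof of Corollary 1

For $|\theta|\ge1$, (1) gives $\mathrm{MSE}^*\ge V/2$. Both estimators have correction functions in a fixed class $\mathcal G(B)$, so (3) and (6) give $|\mathrm{Ex}|\le KV/(1+|\theta|)$. This proves (a). Part (b) follows from parts (ii) and (iii) of Theorem 2. ∎

### A.5 Proof of Theorem 3

**Part (i).** Suppose the claim fails. Since $\omega^*>0$, there is a constant $\omega\in[0,\omega^*)$ with $\mathcal E\le\omega$ on $\mathbb R$. Lemma 3 gives $\Gamma(\pi)\le\omega$ for all $\pi$. Lemma 2 then gives $g_0$ with $\sup\mathcal R_{g_0}<\omega^*$. The rule $\delta(x)=x+g_0(x)$ contradicts (4).

**Part (ii).** Suppose that $\mathcal E(\theta)\le-(1+2\eta)/(\theta^2\log^2\theta)$ for some $\eta>0$ and all $\theta\ge L$. Enlarge $L\ge3$ so that $\theta^{-2}\le\eta/\log^2\theta$ on this range.

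Let $\pi$ have density $p^2$, with $p\in C_c^\infty(L,\infty)$. Since $f'=(2pp')*\phi$, Cauchy–Schwarz gives $\int\ell^2f\le4\int p'^2$. Lemma 3 and the inequality $(1+\theta^2)^{-1}\ge\theta^{-2}-\theta^{-4}$ yield

$$4\int p'^2\,d\theta\ge\int\frac{p^2}{\theta^2}\Big(1+\frac{1+\eta}{\log^2\theta}\Big)d\theta .\tag{9}$$

By homogeneity, (9) holds for every $p\in C_c^\infty(L,\infty)$.

Substitute $p(\theta)=\sqrt\theta\,y(\log\theta)$. Then $4\int p'^2=\int y^2+4\int y'^2$, so (9) becomes
$$4\int y'^2\,dt\ge(1+\eta)\int y^2t^{-2}\,dt.$$
Substitute again, with $y(t)=\sqrt t\,k(\log t)$. We obtain $4\int k'^2\ge\eta\int k^2$ for every $k\in C_c^\infty(\log\log L,\infty)$. Dilating a fixed bump function gives a contradiction.

**Part (iii).** Suppose that $\mathcal E(\theta)\le(1-\eta)/(1+\theta^2)$ for some $\eta>0$ and all $\theta\ge L$. Here $L>0$ may be taken arbitrarily large. Let $\pi$ have density $te^{-t(\theta-L)}$ on $[L,\infty)$. The second inequality of Lemma 3 gives

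$$\eta\int\frac{d\pi(\theta)}{1+\theta^2}\le\int_0^\infty\min(\ell,0)^2f+\int_{-\infty}^0\ell^2f .$$

Since $f'(x)=t\phi(x-L)-tf(x)$, we have $\ell\ge-t$. The first integral on the right is thus at most $t^2$. By the conditional Jensen inequality, the second is at most

$$\mathbb E[Z^2;\ \vartheta+Z<0]\le t\int_L^\infty\mathbb E[Z^2;\ Z>\theta]\,d\theta\le t\,\mathbb E[Z^3;\ Z>L].$$

Divide by $t$ and let $t\downarrow0$ to get

$$\eta\int_L^\infty\frac{d\theta}{1+\theta^2}\le\mathbb E[Z^3;\ Z>L].$$

The left side has order $1/L$ and the right side decays exponentially. This is a contradiction for large $L$.

**Part (iv).** Take $n_e=n_h=n$. Let $S_e\sim N(t,1)$ with $t\in\mathbb R$ unknown, let $S_h\sim N(0,1)$, and let $A_e$ be an independent fair coin. Set $R_e=A_eS_e$ and $R_h=\exp(S_h)$, and use the correct reward functions. Then $\psi_e=S_e$, $\varphi_e=\exp(S_e)$ and $\varphi_h=0$. Hence

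$$\tau=t,\quad b=e^{t+1/2},\quad V=\frac1n,\quad C=\frac bn,\quad D=\frac{(e-1)b^2}n,\quad\kappa=e^4+2e^3+3e^2<117 .$$

These values give the stated $G/V$ and $\theta$, and (1) becomes $\mathrm{MSE}^*=V-V/(n+e-1)$. The sample mean of $S_e$ is sufficient for $t$, and the minimax risk for a normal mean is $1/n=V$. Thus $\sup_t\mathrm{Ex}(T)\ge V/(n+e-1)\ge V/(n+2)$. ∎

## Appendix B: Proofs of the Auxiliary Lemmas

**Proof of Lemma 1.** Normalize so that $V=D=1$. We use the representation of Hoeffding (1963). The sample covariance of $m\ge2$ pairs is the average, over all orderings of the sample, of

$$\frac1{2k}\sum_{j=1}^k(x_{2j}-x_{2j-1})(y_{2j}-y_{2j-1}),\qquad k=\lfloor m/2\rfloor\ge m/3 .$$

Apply this in each dataset. Each of $\hat V,\hat C,\hat D$ becomes an average of identically distributed unbiased estimators, each of the form $\sum_jU_j$ with independent summands.

For independent copies $x,x'$ we have $\mathbb E(x-x')^4\le8m_4(x)$. Together with $a^2b^2\le(a^4+b^4)/2$, this gives $\sum_j\mathbb EU_j^2\le6\gamma^2$ in all three cases. Jensen's inequality yields the $L^2$ bounds.

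For $\hat D$ the summands are nonnegative. Jensen's inequality and the bound $e^{-u}\le1-u+u^2/2$ for $u\ge0$ give
$$\mathbb Ee^{-t\hat D}\le\exp(-t+3t^2\gamma^2),\qquad t>0.$$
Markov's inequality with $t=1/(12\gamma^2)$ proves the last claim. ∎

**Proof of Lemma 2.** This is a standard minimax duality argument. Let $\bar{\mathbb R}$ be the one-point compactification of $\mathbb R$. For $g\in C_c^\infty$, the function $\mathcal R_g$ is continuous on $\bar{\mathbb R}$, vanishes at $\infty$, and is pointwise convex in $g$. Hence

$$\mathcal A=\{a\in C(\bar{\mathbb R}):\ a>\mathcal R_g\text{ on }\bar{\mathbb R}\text{ for some }g\in C_c^\infty\}$$

is nonempty, open and convex. It suffices to show that $\omega+\varepsilon\in\mathcal A$.

Suppose not. The Hahn–Banach and Riesz theorems give a nonzero signed measure $m$ with $\int a\,dm\ge\int(\omega+\varepsilon)\,dm$ for all $a\in\mathcal A$. Since $\mathcal A$ is stable under adding nonnegative continuous functions, $m$ is nonnegative. Normalize it to a probability measure, and write its restriction to $\mathbb R$ as $t\pi$, with $t\in[0,1]$ and $\pi$ a probability measure. As $\omega(\infty)\ge0$,

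$$t\int\mathcal R_g\,d\pi\ge t\int\omega\,d\pi+\varepsilon\quad\text{for all }g\in C_c^\infty .$$

Integration by parts gives

$$\int\mathcal R_g\,d\pi=\Gamma(\pi)+\int(g-\ell)^2f .$$

Now $\ell\in L^2(f)$, and $C_c^\infty$ is dense in $L^2(f)$. Therefore $t\,\Gamma(\pi)\ge t\int\omega\,d\pi+\varepsilon$, contrary to the hypothesis. ∎

**Proof of Lemma 3.** Let $u=(\sqrt2,-\sqrt2,0)^\top$, $\beta=u^\top v=2/\sqrt3$ and

$$Y_n=n^{-1/2}\Big(\sqrt2\sum A_eR_e,\ \sqrt2\sum(1-A_e)R_e,\ \sum R_h\Big)^\top .$$

Then $\sqrt n\,\hat\tau_e=u^\top Y_n$, $\sqrt n\,\hat b=\sqrt3\,v^\top Y_n$ and $\sqrt n\,\tau=u^\top h$. Also $(nV,nC,nD)\to(4,2,3)$, so $nG\to\beta^2$. Under $h=0$, $Y_n$ converges in law to $N(0,I_3)$, and the log-likelihood ratio of $h$ against $0$ is $h^\top Y_n-|h|^2/2+o_P(1)$.

*The limit experiment.* The hypothesis makes $\sqrt n\,T_n$ tight under some $h$, and hence under $h=0$ by contiguity. Pass to a subsequence along which $(\sqrt n\,T_n,Y_n)$ converges in law under $h=0$, to $(T,Y)$.

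By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), this subsequence converges under every $h$. The limit law has density $\exp(h^\top Y-|h|^2/2)$ with respect to the limit law at $0$. Thus $Y\sim N(h,I_3)$, and the conditional law of $T$ given $Y$ does not depend on $h$. By the portmanteau theorem,

$$\mathbb E_h(T-u^\top h)^2\le4+\beta^2\Big\{\omega(\theta)-\frac1{1+\theta^2}\Big\}\quad\text{whenever }\theta=v^\top h\in I.\tag{10}$$

*The Bayes risk.* Draw $v^\top h$ from $\pi$. Independently, draw the component of $h$ orthogonal to $v$ from $N(0,\sigma^2I_2)$. Put $u_\perp=u-\beta v$, so that $|u_\perp|^2=4-\beta^2$. The posterior mean of $u^\top h$ is

$$m_\sigma=u^\top Y+\beta\,\ell(v^\top Y)-\frac{u_\perp^\top Y}{1+\sigma^2}.$$

The integrated risk of $T$ equals

$$|u_\perp|^2\frac{\sigma^2}{1+\sigma^2}+\beta^2\Big(1-\int\ell^2f\Big)+\mathbb E(T-m_\sigma)^2 .\tag{11}$$

Integrate (10), drop the last term of (11), and let $\sigma\to\infty$. This proves the first claim.

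*Weights at most one.* If $T_n=\hat\tau_{\hat w}$ and $\hat w\le1$, then $(\sqrt n\,T_n-u^\top Y_n)\,v^\top Y_n\le0$. This closed constraint holds almost surely in the limit under $h=0$, and hence under every $h$. On $\{v^\top Y>0\}$ we therefore have $T\le u^\top Y$, and so

$$|T-u^\top Y-\beta\ell(v^\top Y)|\ge\beta\max\{\ell(v^\top Y),0\}.$$

Under the prior, $v^\top Y$ has density $f$. Minkowski's inequality gives

$$\|T-m_\sigma\|_2\ge\beta\Big(\int_0^\infty\max(\ell,0)^2f\Big)^{1/2}-\frac{|u_\perp|}{\sqrt{1+\sigma^2}} .$$

Keeping the last term of (11) and letting $\sigma\to\infty$ proves the second claim. ∎
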